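# The Worst-Case Price of Asynchrony in Iterative Waterfilling over $N$ Carriers Is $N^{1/3+o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard sufficient condition for convergence of the iterative waterfilling algorithm (IWFA) is the same for sequential, simultaneous and totally asynchronous updates. We ask whether the amount of interference that the algorithm actually tolerates is also the same. Fix upper bounds on the cross gains of an interference channel with $N$ carriers. Suppose that the simultaneous IWFA converges, uniformly in the initial allocation, for all gains within these bounds and all noise spectra, power budgets and spectral masks. We prove that dividing the bounds by $O(N^{1/3})$ then guarantees convergence under every asynchronous schedule, whatever the number of users. We also construct networks, with many users, for which a factor of order $(N/\log N)^{1/3}$ is necessary, although their sequential and simultaneous IWFAs converge geometrically. The worst-case exponent is therefore exactly $1/3$. If the bounds are reciprocal, a factor of $4$ is enough.

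## 1 Introduction and Motivation

We consider $Q$ links that share $N$ carriers and treat interference as Gaussian noise. A link maximizes its own rate by waterfilling over the noise and interference that it measures. The IWFA repeats this best response, and its fixed points are the Nash equilibria (NE) of the rate maximization game.

The sequential IWFA is due to Yu, Ginis and Cioffi [1] and was analyzed further in [2]. The simultaneous version was studied in [3]. Scutari, Palomar and Barbarossa [4] removed the need for coordination by letting the users update at arbitrary times and from outdated measurements (see also Shum, Leung and Sung [5]). They proved convergence under every such schedule when
$$\rho(\mathbf S^{\max})<1, \tag{C1}$$
where $\rho$ is the spectral radius and $\mathbf S^{\max}$ collects the worst normalized cross gain of each pair of links. Later treatments [6], [7] also use contraction conditions that do not depend on the schedule.

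This suggests that asynchrony costs nothing. However, (C1) is only sufficient, and it can underestimate the tolerable interference by a factor of order $N$. It thus leaves open the following question. *If the simultaneous IWFA is safe at a given level of crosstalk, by how much must the crosstalk be reduced to make every schedule safe?* We call the worst such factor the *price of asynchrony*. "Safe" has the meaning that it has for (C1): convergence holds for all noise spectra, budgets and masks, and it survives any decrease of the cross gains.

Our main result is that the price of asynchrony lies between $c(N/\log N)^{1/3}$ and $CN^{1/3}$, for absolute constants $c,C>0$. In particular, it is bounded independently of the number of users, but unbounded in the number of carriers. The growth is a nonlinear effect, caused by carriers that switch on and off. For the linearized algorithm, we show that the price is at most an absolute constant.

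The closest earlier result is the theorem of Chazan and Miranker [8], [9]. It states that a linear iteration with matrix $\mathbf B$ converges under all componentwise asynchronous schedules if and only if $\rho(|\mathbf B|)<1$. The dependence of game dynamics on the schedule is studied in [10] for finite games and in [11] for gradient play. To our knowledge, the true synchronous and asynchronous thresholds of the IWFA have not been compared before.

Our proofs use several classical devices: interval enclosures [9], loop erasure [12], randomized rounding [13] and Chebyshev extrapolation [14]. The last serves to compare signed and nonnegative matrices, a theme developed by Rump [15].

Section 2 gives the model and defines the price of asynchrony. Section 3 presents the upper bound, and Section 4 the network that nearly attains it. Section 5 concludes. The detailed proofs are in the appendices.

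## 2 System Model and Problem Formulation

### 2.1 System model

We use the model of [4], with $N\ge2$ and with all quantities at a receiver divided by its direct gain. Let $S'_{qr}(k)\ge0$ be the cross gain from user $r$ to user $q$ on carrier $k$, with $S'_{qq}(k)=0$, and let $\sigma_q(k)>0$ be the noise. User $q$ has budget $P_q$ and masks $p_q^{\max}(k)\in[0,\infty]$, where $0<P_q<\sum_kp_q^{\max}(k)$. Its best response is
$$p_q(k)=\big[\mu_q-z_q(k)\big]_0^{p_q^{\max}(k)},\qquad z_q(k)=\sigma_q(k)+\sum_rS'_{qr}(k)\,p_r(k). \tag{1}$$
Here $[\cdot]_a^b$ is the projection onto $[a,b]$, and the water level $\mu_q$ is chosen so that $\sum_kp_q(k)=P_q$. The response is the Euclidean projection of $-z_q$ onto the feasible set [3], and a NE always exists [4].

A *schedule* gives each user $q$ an infinite set of update times, and indices $\tau_r^q(n)\le n$ that tend to infinity with $n$. At an update time $n$, user $q$ applies (1) to the allocations $p_r^{(\tau_r^q(n))}$. At other times it keeps its allocation. In the *simultaneous* IWFA all users update at every step. In the *sequential* IWFA they update in a fixed cyclic order. Both use current allocations.

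### 2.2 Problem formulation

**Definition 1.** The IWFA *converges* under a schedule if there is a point $\mathbf p^\star$ such that $\mathbf p^{(n)}\to\mathbf p^\star$ uniformly over all feasible $\mathbf p^{(0)}$.

The point $\mathbf p^\star$ is then the unique NE. This is the kind of convergence that the contraction argument of [4] delivers.

A *crosstalk profile* is an array $\mathbf S=(S_{qr}(k))\ge0$ with $S_{qq}(k)=0$. Let $\mathscr G(\mathbf S)$ be the class of games with cross gains $0\le\mathbf S'\le\mathbf S$ and arbitrary noise, budgets and masks. Inequalities between arrays are entrywise.

**Definition 2.** The *margins* of a profile are
$$t_{\rm sim}(\mathbf S)=\sup\{t:\text{the simultaneous IWFA converges for every game in }\mathscr G(t\mathbf S)\},$$
$$t_{\rm asy}(\mathbf S)=\sup\{t:\text{the IWFA converges under every schedule for every game in }\mathscr G(t\mathbf S)\}.$$
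The *price of asynchrony* $\pi(N)$ is the least $\pi\ge1$ such that $t_{\rm sim}(\mathbf S)\le\pi\,t_{\rm asy}(\mathbf S)$ for all profiles with $N$ carriers and any number of users.

With $[\mathbf S^{\max}]_{qr}=\max_kS_{qr}(k)$, the theorem of [4] gives $t_{\rm sim}\ge t_{\rm asy}\ge1/\rho(\mathbf S^{\max})$.

## 3 From Simultaneous to Asynchronous Convergence

We first introduce some notation. We regard $\mathbf S$ as a $QN\times QN$ matrix whose $(q,r)$ block $S_{qr}$ is diagonal, with entries $S_{qr}(k)$. For $\theta\in[0,1]^N$ put $|\theta|=\sum_k\theta_k$ and
$$E_\theta=\theta\theta^T/|\theta|\quad(E_0=0),\qquad T_\theta=I+E_\theta .$$
For a set $A$ of carriers with indicator vector $1_A$, put $E_A=E_{1_A}$ and
$$\Pi_A=\operatorname{diag}(1_A)-E_A,\qquad K_A=\operatorname{diag}(1_A)+E_A .$$
Given one vector $\theta_q$ or one set $A_q$ per user, $\mathbf T_\theta$, $\mathbf\Pi_A$ and $\mathbf K_A$ denote the corresponding block-diagonal matrices.

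These matrices describe the two ways in which a user passes on a disturbance. The diagonal part keeps it on the same carrier. The rank-one part moves it to other carriers through the water level. In $K_A$ the two compete, because a large set $A$ passes many carriers but makes the water level insensitive. In $T_\theta$ they do not compete.

**Proposition 1.** *If $\rho(\mathbf T_\theta\mathbf S)<1/2$ for all $\theta_1,\dots,\theta_Q$, then the IWFA converges under every schedule for every game in $\mathscr G(\mathbf S)$.*

**Proposition 2.** *If the simultaneous IWFA converges for every game in $\mathscr G(\mathbf S)$, then $\rho(\mathbf K_A\mathbf S)<240$ for all $A_1,\dots,A_Q$.*

**Proposition 3.** *Let $\Gamma=2^{12}N^{1/3}$. If $\rho(\mathbf K_A\mathbf S)<1/\Gamma$ for all $A_1,\dots,A_Q$, then $\rho(\mathbf T_\theta\mathbf S)<1$ for all $\theta_1,\dots,\theta_Q$.*

**Proof.** See Appendix A. ∎

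**Theorem 1.** *For every crosstalk profile with $N\ge2$ carriers and any number of users,*
$$t_{\rm sim}(\mathbf S)\le2^{21}N^{1/3}\,t_{\rm asy}(\mathbf S).$$

**Proof.** Let $0<t<t_{\rm sim}(\mathbf S)$. By Proposition 2, the profile $t\mathbf S/(240\Gamma)$ satisfies the hypothesis of Proposition 3. Proposition 1 then applies to $t\mathbf S/(480\Gamma)$. Finally, $480\cdot2^{12}<2^{21}$. ∎

**Corollary 1.** *If $S_{qr}(k)=S_{rq}(k)$ for all $q,r,k$, then $t_{\rm sim}(\mathbf S)\le4\,t_{\rm asy}(\mathbf S)$.*

**Proof.** This follows from the proofs of Propositions 1 and 2. See Appendix A.4. ∎

**Remark 1 - Comparison with (C1).** No bound better than order $N$ can be obtained through (C1). Take $Q=N+1$, and let user $q$ hear only user $q+k \pmod Q$ on carrier $k=1,\dots,N$, with unit gain. The simultaneous IWFA is a Euclidean contraction on $\mathscr G(t\mathbf S)$ for $t<1$, so $t_{\rm sim}\ge1$. Yet $\rho(\mathbf S^{\max})=N$.

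**Remark 2 - The linearized algorithm.** While the sets $A_q$ of unsaturated carriers stay fixed, the IWFA is an affine iteration with matrix $-\mathbf\Pi_A\mathbf S'$. Since $|\Pi_A|\le K_A$, Proposition 2 and the Chazan–Miranker theorem show that a back-off by the factor $240$ makes all these iterations converge asynchronously. Any growth of the price with $N$ must come from changes of the sets $A_q$.

**Remark 3 - Robustness.** The proof of Proposition 1 uses only the range of the interference on each carrier. Theorem 1 therefore remains true if the asynchronous users measure different carriers at different times, or smooth their updates as in Algorithm 2 of [4].

## 4 A Network That Nearly Attains the Bound

Let $N\ge3$, number the carriers $0,\dots,N-1$, and put
$$M=N-2,\qquad \ell=\log_2N+3,\qquad g=1/(4\ell).$$
For $m\ge1$, place one user at each vertex of a complete $M$-ary tree of depth $m$. We call the internal vertices *hubs*.

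Each vertex $v$ has an *input carrier* $i(v)\neq0$, and that of the root is $1$. For a hub $v$, let $L(v)$ be the set of the $M$ carriers other than $0$ and $i(v)$. For each $l\in L(v)$, the hub has one child with input carrier $l$. It also has one further user, the *helper* $(v,l)$. The profile $\mathbf S_m$ has the following nonzero entries.

| Receiver | Interferer | Carrier | Gain |
|---|---|---|---|
| non-root vertex $v$ | its parent | $i(v)$ | $g$ |
| root | each leaf | $1$ | $g$ |
| helper $(v,l)$ | hub $v$ | $0$ | $1/2$ |
| hub $v$ | helper $(v,l)$ | $l$ | $1/2$ |

**Theorem 2.** *(a) For every game in $\mathscr G(\mathbf S_m)$, the simultaneous IWFA and the sequential IWFA, in any order, converge geometrically.*

*(b) Let $(96\ell/M)^{1/3}<t\le1$, and let $m$ be so large that*
$$\big(Mt^3/(96\ell)\big)^m\ge2/(tg). \tag{2}$$
*Then $\mathscr G(t\mathbf S_m)$ contains a game without masks in which the IWFA oscillates forever, for some initial allocation and some schedule with bounded delays.*

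**Proof.** See Appendix B. ∎

Part (a) gives $t_{\rm sim}(\mathbf S_m)\ge1$, and part (b) gives $t_{\rm asy}(\mathbf S_m)\le t$. Together with Theorem 1, this answers our question.

**Corollary 2.** *For every $N\ge3$,*
$$\left(\frac{N-2}{96(\log_2N+3)}\right)^{1/3}\le\pi(N)\le2^{21}N^{1/3}.$$

**Remark 4 - Physical interpretation.** A hub copies a disturbance to carrier $0$, and its helpers return it on $M$ different carriers. A hub that responds on all of these at once has a stiff water level, and so it copies very little in the first place. Under synchronous updates, this prevents the hub from multiplying the disturbance by $M$.

With outdated measurements, the hub can open one carrier at a time, and each child can read the moment at which its own carrier was open. The total disturbance is then multiplied by order $M$ while crossing three links. This accounts for the cube root.

**Remark 5 - The logarithm and the number of users.** The logarithm in Theorem 2 comes from saturation. With $\ell$ replaced by $3$, all the linearized simultaneous iterations remain stable (see Appendix B.1), and part (b) still holds. The proof of Theorem 1 uses only this stability, so under that weaker hypothesis the order $N^{1/3}$ is exact.

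For $t^3=192\ell/M$, condition (2) holds with $m=O(\log N)$. For fixed $m$, the network has $O(N^m)$ users and its margins differ by a factor of at least $N^{m/(3m+1)-o(1)}$.

## 5 Conclusion

We have compared the crosstalk that the IWFA tolerates under simultaneous and under arbitrary updates, for classes of games defined by upper bounds on the cross gains. The worst ratio grows as $N^{1/3+o(1)}$, which asymptotically is about 1 dB for each doubling of the number of carriers. The constants are not optimized, so the result describes a growth rate and is not a design margin.

Two questions remain open. One is the factor $(\log N)^{1/3}$ between the bounds. The other is whether Theorem 1 holds with the sequential IWFA in place of the simultaneous one.

## Appendix

## A Proof of Propositions 1–3 and Corollary 1

### A.1 Proof of Proposition 1

**Lemma 1.** *Let the vector $z$ in (1) range over a box $[\underline z,\overline z]$, and put $J=\overline z-\underline z$. Let $R_k$ be the length of the range of the response on carrier $k$. Then, for some $\theta\in[0,1]^N$,*
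$$R\le\big(2I-\operatorname{diag}\theta+E_\theta\big)J\le2T_\theta J. \tag{3}$$

**Proof.** Let $f_k$ be the projection onto $[0,p^{\max}(k)]$. The smallest admissible water level is nondecreasing in $z$. Call its values at the two corners $\underline\mu$ and $\overline\mu$, and put $c=\overline\mu-\underline\mu$. Since $f_k$ is nondecreasing and 1-Lipschitz,
$$d_k:=f_k(\overline\mu-\overline z_k)-f_k(\underline\mu-\underline z_k)=\theta_k(c-J_k)$$
for some $\theta_k\in[0,1]$. The responses at both corners use the whole budget, so $\sum_kd_k=0$. This gives $c\,\theta=E_\theta J$. The claim now follows from
$$R_k\le f_k(\overline\mu-\underline z_k)-f_k(\underline\mu-\overline z_k)\le2J_k+d_k.\qquad∎$$

Fix a game in $\mathscr G(\mathbf S)$ and a schedule. Define, entrywise,
$$\overline{\mathbf p}=\limsup_n\sup_{\mathbf p^{(0)}}\mathbf p^{(n)},\qquad \underline{\mathbf p}=\liminf_n\inf_{\mathbf p^{(0)}}\mathbf p^{(n)},\qquad \mathbf R=\overline{\mathbf p}-\underline{\mathbf p}.$$
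Since $\tau_r^q(n)\to\infty$, the interference used in late updates approaches the box $[\sigma+\mathbf S'\underline{\mathbf p},\,\sigma+\mathbf S'\overline{\mathbf p}]$, uniformly in $\mathbf p^{(0)}$. Every user updates infinitely often, and the response is continuous. Hence Lemma 1 gives $\mathbf R\le2\mathbf T_\theta\mathbf S\mathbf R$ for some $\theta_1,\dots,\theta_Q$. As $\rho(2\mathbf T_\theta\mathbf S)<1$, we get $\mathbf R=0$. ∎

### A.2 Proof of Proposition 2

**Lemma 2.** *If $|A|\ge2$ and $J\ge0$, there is a real vector $y$ such that $|y_k|\le J_k$ and $|(\Pi_Ay)_k|\ge(K_AJ)_k/30$ for all $k$.*

**Proof.** Put $y=0$ outside $A$, and let $a=|A|$. If $J$ vanishes on $A$, take $y=0$. Otherwise normalize so that $\sum_AJ_k=1$.

For $k\in A$ let $w_k=\max(J_k,1/(2a))$. The total weight lies in $[1,3/2]$, and $(K_AJ)_k=J_k+1/a\le3w_k$. Call $k$ *large* if $J_k\ge1/(2a)$. The large carriers have total weight at least $1/2$.

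Collect large carriers in decreasing order of weight until their total reaches $1/4$. Call this set $A^+$, and put $A^-=A\setminus A^+$. If $A^+$ is a singleton, then $w(A^-)\ge(a-1)/(2a)\ge1/4$. Otherwise $w(A^+)<1/2$. In both cases $w(A^\pm)\in[1/4,5/4]$.

Put $\xi_k=\pm w_k/w(A^\pm)$ on $A^\pm$. Then $\sum_A\xi_k=0$ and $\tfrac45w_k\le|\xi_k|\le4w_k$. Define
$$y_k=\frac18\Big(\xi_k+\frac1{2a\,w(A^-)}\Big),\qquad k\in A.$$
This vanishes if $k$ is not large, and has modulus at most $J_k$ if $k$ is large. Moreover $|(\Pi_Ay)_k|=|\xi_k|/8\ge w_k/10$. ∎

Enlarging a set $A$ with $|A|\le1$ to a set $A'$ of size two gives $K_A\le\frac43K_{A'}$. It is therefore enough to prove $\lambda:=\rho(\mathbf K_A\mathbf S)<180$ when all $|A_q|\ge2$.

*Step 1.* We claim that
$$\rho(\mathbf\Pi_A\mathbf S')<1\qquad\text{for all }0\le\mathbf S'\le\mathbf S. \tag{4}$$
Take gains $\mathbf S'$, no masks, $P_q=|A_q|$ and $p_q^\star=1_{A_q}$. For a large $\mu$, choose the noise so that at $\mathbf p^\star$ we have $z_q=\mu-1$ on $A_q$ and $z_q=\mu+1$ elsewhere. Then $\mathbf p^\star$ is a NE, and near it the simultaneous IWFA acts on deviations as $-\mathbf\Pi_A\mathbf S'$.

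An eigenvalue of modulus at least one would give arbitrarily long orbits in this neighborhood, all ending at one point other than $\mathbf p^\star$. This contradicts uniform convergence.

*Step 2.* Suppose that $\lambda\ge180$. Let $\mathbf R\ge0$ be a Perron vector of $\mathbf K_A\mathbf S$, and apply Lemma 2 to each block of $\mathbf J=\mathbf S\mathbf R$. We obtain $\mathbf y$ and $\mathbf x=\mathbf\Pi_A\mathbf y$ whose entrywise moduli satisfy
$$|\mathbf x|\ge\lambda\mathbf R/30\ge6\mathbf R,\qquad|\mathbf y|\le\mathbf S\mathbf R\le\mathbf S|\mathbf x|/6 .$$
Row by row, we can thus choose a real matrix $\mathbf Y$ with $|\mathbf Y|\le\mathbf S$ and $\mathbf Y\mathbf x=6\mathbf y$. Since $\mathbf x\neq0$, the matrix $\mathbf\Pi_A\mathbf Y$ has the eigenvalue $6$.

*Step 3.* Split $\mathbf Y=\mathbf Y^+-\mathbf Y^-$ into its positive and negative parts, and put $\mathbf B(s)=\mathbf\Pi_A(\mathbf Y^++s\mathbf Y^-)$. By (4) and compactness, the powers $\mathbf B(s)^n$ are bounded uniformly in $n$ and $s\in[0,1]$.

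Their entries are polynomials in $s$ of degree at most $n$. By the extremal property of Chebyshev polynomials [14], any such polynomial $u$ satisfies
$$|u(-1)|\le(3+2\sqrt2)^n\max_{[0,1]}|u|.$$
Hence $\rho(\mathbf B(-1))\le3+2\sqrt2<6$, which contradicts Step 2. ∎

### A.3 Proof of Proposition 3

Let $X=(X_r)$ be nonnegative $N\times N$ matrices, $U$ a set of users, and $q\notin U$. Define the *return matrix*
$$G_q^U[X]=\sum_{m\ge1}\ \sum_{r_1,\dots,r_m\in U}S_{qr_1}X_{r_1}S_{r_1r_2}\cdots X_{r_m}S_{r_mq}.$$

We first restate the hypothesis. Let $H=G_q^U[\Gamma K_A]$ for arbitrary sets $A_r$, and take $A_q=B\neq\emptyset$. The series $\sum_j(\Gamma\mathbf K_A\mathbf S)^j$ converges, and its $(q,q)$ block dominates $\sum_j(\Gamma E_BH)^j$. Hence $1_B^TH1_B<|B|/\Gamma$. Taking $B=\{k,l\}$, and then the full set, gives
$$H_{kl}\le2/\Gamma,\qquad\sum_{k,l}H_{kl}\le N/\Gamma. \tag{5}$$

Fix $\theta_1,\dots,\theta_Q$ and write $T_r=T_{\theta_r}$. We prove by induction on $|U|$ that every $G=G_q^U[T]$ satisfies
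$$G_{kl}\le26/\Gamma^2,\qquad\sum_{k,l}G_{kl}\le N/\Gamma. \tag{6}$$
For $U=\emptyset$ we have $G=0$.

*Step 1: Summing the loops at one user.* Suppose that $G=G_v^V[T]$ satisfies (6), and write $T=T_v$. The total weight of the walks from $v$ to $v$ inside $V\cup\{v\}$ is
$$\widetilde T_v^V=\sum_{j\ge0}T(GT)^j .$$
The Frobenius norm satisfies $\|G\|_F^2\le26N/\Gamma^3\le1/16$. The row sums, column sums and spectral norm of $T$ are at most $2$. So the series converges, $\|\widetilde T\|_2\le4$, and
$$\widetilde T=T+TGT+(TG)\,\widetilde T\,(GT).$$

The entries of $TGT$ are at most $104/\Gamma^2$. Let $u_k$ be the larger of the Euclidean norms of row $k$ of $TG$ and column $k$ of $GT$. Then the last term is at most $4uu^T$.

We have $u_k\le u^*:=52\sqrt N/\Gamma^2$ and $\|u\|_2^2\le8\|G\|_F^2\le1$, so $\|u\|_1\le\sqrt N$. Thus $\phi=u/u^*$ lies in $[0,1]^N$ and $|\phi|\le\Gamma^2$. Our choice of $\Gamma$ ensures
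$$24\cdot104\,(N+\Gamma^2)\le\Gamma^3,\qquad24\cdot4\cdot52^2N\le\Gamma^3.$$
It follows that
$$\widetilde T_v^V\le I+E_{\theta_v}+\frac{\Gamma}{24(N+\Gamma^2)}\mathbf 1\mathbf 1^T+\frac{\Gamma}{24\,\Gamma^2}\phi\phi^T. \tag{7}$$
Call the first two summands *light* and the last two *heavy*. Each heavy summand has the form
$$\frac{\Gamma}{24\nu}\psi\psi^T,\qquad\psi\in[0,1]^N,\quad|\psi|\le\nu,\quad\nu\ge\Gamma^2. \tag{8}$$

*Step 2: Erasing loops.* Assume (6) for all sets smaller than $U$. Cut a walk in $U$ after its last visit to its first user, and repeat on the remainder. This decomposition is injective, so
$$G_q^U[T]\le\sum_{m\ge1}\ \sum_{\substack{v_1,\dots,v_m\in U\\ \text{distinct}}}S_{qv_1}\widetilde T_{v_1}S_{v_1v_2}\cdots\widetilde T_{v_m}S_{v_mq}, \tag{9}$$
where $\widetilde T_v=\widetilde T_v^{U\setminus\{v\}}$. By induction, (7) bounds each $\widetilde T_v$ by four summands $X_v^1,\dots,X_v^4$.

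Insert these bounds and expand the $(k,l)$ entry of (9). A *term* of the expansion is specified by distinct users $v_1,\dots,v_m$, types $\iota_1,\dots,\iota_m\in\{1,2,3,4\}$, and carriers $k=k_0,k_1,\dots,k_m=l$. It equals a product of cross gains times $\prod_jX_{v_j}^{\iota_j}(k_{j-1},k_j)$.

*Step 3: Random sets.* Let each $v\in U$ independently choose a type, uniformly among the four, and then a set $A_v$. For type 1 it takes all carriers. For the other types it includes each carrier $k$ independently with probability $\psi_k$. For a heavy type, $\psi$ is the vector in (8). For type 2, $\psi=\theta_v/\max_k\theta_v(k)$, or $\psi=0$ if $\theta_v=0$.

Conditioning on $k,l\in A_v$ and using Jensen's inequality gives
$$\mathbb E\big[K_{A_v}(k,l)\mid\text{type}\big]\ge\frac{\psi_k\psi_l}{|\psi|+2}.$$
For type 2 with $\theta_v\ne0$, we have $|\psi|\ge1$ and $E_\psi\ge E_{\theta_v}$. Therefore
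$$X_v^\iota\le\omega_\iota\,\mathbb E\big[\Gamma K_{A_v}\,1\{v\text{ has type }\iota\}\big],\qquad\omega_\iota=\begin{cases}12/\Gamma,&\iota\text{ light},\\1/2,&\iota\text{ heavy}.\end{cases}$$

The users in a term are distinct, so these expectations multiply. Each term is thus at most $\prod_j\omega_{\iota_j}$ times the corresponding contribution to $\mathbb EH_{kl}$, where $H=G_q^U[\Gamma K_A]$. In particular $G\le\mathbb EH$, and (5) gives the second inequality in (6).

If a term has a light factor, or if $m>\log_2\Gamma$, then $\prod_j\omega_{\iota_j}\le12/\Gamma$. By (5), all such terms together contribute at most $24/\Gamma^2$ to $G_{kl}$.

*Step 4: A common random band.* It remains to bound the terms with only heavy factors and $m\le\log_2\Gamma$. Fix $k,l$. Independently of Step 3, let $B$ contain $k$, $l$, and each other carrier independently with probability $1/\Gamma$. Let $H'$ be the return matrix for the operators $\Gamma K_{A_v\cap B}$.

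Consider one such term, with parameters $\psi^j,\nu_j$ in (8). Let $\mathcal E$ be the event that, for every $j$, user $v_j$ has type $\iota_j$ and $k_{j-1},k_j\in A_{v_j}\cap B$. Since $k_0$ and $k_m$ always lie in $B$,
$$\Pr(\mathcal E)\ge\Gamma^{-(m-1)}\prod_j\tfrac14\,\psi^j_{k_{j-1}}\psi^j_{k_j}.$$
Also
$$\mathbb E\big[\,|A_{v_j}\cap B|\ \big|\ \mathcal E\big]\le m+1+\nu_j/\Gamma\le2\nu_j/\Gamma.$$
The function $\prod_js_j^{-1}$ is convex on the positive orthant, so Jensen's inequality gives
$$\mathbb E\Big[1_{\mathcal E}\prod_j\frac{\Gamma}{|A_{v_j}\cap B|}\Big]\ge\Gamma\prod_j\frac{\Gamma}{8\nu_j}\psi^j_{k_{j-1}}\psi^j_{k_j}\ge\Gamma\prod_jX_{v_j}^{\iota_j}(k_{j-1},k_j).$$
These terms therefore sum to at most $\mathbb EH'_{kl}/\Gamma$, which is at most $2/\Gamma^2$ by (5). With Step 3 this gives $G_{kl}\le26/\Gamma^2$, and the induction is complete.

By Step 1, every $\widetilde T_v^V$ is finite. The decomposition of Step 2 bounds each block of $\sum_j(\mathbf T_\theta\mathbf S)^j\mathbf T_\theta$ by a finite sum of products of finite matrices. Since $\mathbf T_\theta\ge I$, we conclude that $\rho(\mathbf T_\theta\mathbf S)<1$. ∎

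### A.4 Proof of Corollary 1

Let $\mathbf S(k)$ be the symmetric $Q\times Q$ matrix of carrier $k$, and put $\varrho=\max_k\rho(\mathbf S(k))=\|\mathbf S\|_2$.

The matrix $\operatorname{diag}\theta-E_\theta$ is symmetric with spectrum in $[0,1]$. Using the first inequality of (3) in Appendix A.1, we get $\|\mathbf R\|_2\le2t\varrho\|\mathbf R\|_2$ on $\mathscr G(t\mathbf S)$. Hence $t_{\rm asy}\ge1/(2\varrho)$.

Conversely, let $t<t_{\rm sim}$. In (4), keep only the gains $t\mathbf S(k)$ and take all $A_q=\{k,l\}$ for some $l\ne k$. This gives $t\rho(\mathbf S(k))/2<1$. Hence $t_{\rm sim}\le2/\varrho$. ∎

## B Proof of Theorem 2

### B.1 Sequential and simultaneous updates

Fix a game in $\mathscr G(\mathbf S_m)$ and a NE. For one user, let $x$, $y$ and $\mu$ be the deviations of its response, interference and water level from their equilibrium values. Then
$$x_k=f_k(\mu-y_k),\qquad\sum_kx_k=0,$$
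where each $f_k$ is nondecreasing and 1-Lipschitz, with $f_k(0)=0$.

The positive and negative parts of $x$ both have mass $\|x\|_1/2$. If $\mu\ge0$ then $x_k\ge-|y_k|$ for all $k$, and the case $\mu\le0$ is symmetric. Hence
$$|x_k|\le\|x\|_1/2\le\|y\|_1. \tag{10}$$

Put $F=\sum_kf_k$ and $\Phi(e)=\min\{F(e),-F(-e)\}$ for $e\ge0$. The function $\Phi$ is nondecreasing, and $\Phi(e)\le Ne$.

**Lemma 3.** *Let $i\ne0$ and $a=|y_i|$. Suppose that $y_0=0$ and $|y_k|\le\eta$ for all $k\ne i$. Then:*

*(i) $\|x\|_1\le2a+2\Phi(2\eta)$;*

*(ii) either $|x_0|\le2\eta$, or both $|x_0|\le a$ and $\Phi(|x_0|/2)\le a$.*

**Proof.** By symmetry, assume $\mu\ge0$. If $\mu\ge\eta$, only $x_i$ can be negative and $x_i\ge-a$, so $\|x\|_1\le2a$. If $\mu<\eta$, the positive mass is at most $a+F(2\eta)$ and the negative mass is at most $a-F(-2\eta)$. This proves (i).

If $|x_0|>2\eta$, then $\mu\ge|x_0|>2\eta$. The first case above gives $|x_0|\le a$. Moreover,
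$$0=\sum_kx_k\ge F(\mu-\eta)-a\ge F(|x_0|/2)-a.\qquad∎$$

Let $n$ count rounds, in each of which every user updates once. Below, $C$ denotes constants that depend only on the network. By (10), the deviations in round 1 are at most $C\|\mathbf x^{(0)}\|_1$.

Fix a hub $v$. Let $W_n$ be the modulus of its deviation on carrier $0$ in round $n$. Let $a_n$ be the modulus of the interference deviation that it reads on $i(v)$.

The loop through a helper takes $\tau=2$ rounds in the simultaneous IWFA and $\tau=1$ in the sequential IWFA. By (10) applied to the helpers, Lemma 3 holds in each round $n\ge2$ with $\eta=W_{n-\tau}/4$. Thus
$$\|x_v^{(n)}\|_1\le2a_n+2\Phi(W_{n-\tau}/2). \tag{11}$$

Call $n\ge2$ *fresh* if $W_n>W_{n-\tau}/2$. By Lemma 3(ii), a fresh round satisfies $W_n\le a_n$ and $\Phi(W_n/2)\le a_n$. If $n$ is fresh and $n+\tau,\dots,n+j\tau$ are not, then $W_{n+j\tau}\le2^{-j}W_n$, and so
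$$\Phi(W_{n+j\tau}/2)\le\min\{1,\,N2^{-j-1}\}\,a_n.$$
These coefficients sum over $j\ge0$ to at most $\log_2N+2$. Before the first fresh round in a residue class modulo $\tau$, $W$ decays geometrically from its initial value. Summing (11) up to any $n_1$ therefore gives
$$\sum_{n=0}^{n_1}\|x_v^{(n)}\|_1\le2\ell\sum_{n=1}^{n_1}a_n+C\|\mathbf x^{(0)}\|_1. \tag{12}$$
By (10), the same bound holds for a leaf.

Let $Z_d$ be the sum of the left side of (12) over the vertices of depth $d$. The children of a hub listen on distinct carriers, and each listener reads each allocation at most once. Since $2\ell g=1/2$,
$$Z_d\le\tfrac12Z_{d-1}+C\|\mathbf x^{(0)}\|_1\quad(1\le d\le m),\qquad Z_0\le\tfrac12Z_m+C\|\mathbf x^{(0)}\|_1 .$$
Add these inequalities, bound the helpers by (10), and let $n_1\to\infty$. This gives $\sum_n\|\mathbf x^{(n)}\|_1\le C\|\mathbf x^{(0)}\|_1$.

Restarting at round $n$ shows that the tails $\Sigma_n=\sum_{j\ge n}\|\mathbf x^{(j)}\|_1$ satisfy $\Sigma_n\le C(\Sigma_n-\Sigma_{n+1})$. They therefore decay geometrically, uniformly in the initial allocation. This proves (a).

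For Remark 5, note that the same argument applies to a linearized iteration, where each $f_k$ is the identity or zero. Then $\Phi$ is linear, the coefficients above can be replaced by $2^{-j}$, and (12) holds with $\ell=3$.

### B.2 An oscillating schedule

Use the gain $h=t/2$ between hubs and helpers, and the gain $tg$ from parents to children. Put
$$b_d=(tgh^2/6)^d=\big(t^3/(96\ell)\big)^d\le1.$$
From each leaf to the root use the gain $2/(M^mb_m)$, which is at most $tg$ by (2).

Every user has budget $2$ and no masks. Its *base* allocation puts unit power on each of two carriers:

- $i(v)$ and $0$, for a hub $v$;
- $0$ and $l$, for a helper $(v,l)$;
- two carriers that include $i(v)$ and $1$, for a leaf $v$.

We also use the following allocations, where $d$ is the depth of $v$.

- A vertex $v$ is *shifted* if it moves power $b_d/2$ to $i(v)$ from its other base carrier.
- A helper $(v,l)$ is *shifted* if it moves power $hb_d/4$ from $l$ to $0$.
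- A hub $v$ is *open at $l$* if it moves power $h^2b_d/12$ from each base carrier to $l\in L(v)$.

Of the two allocations of a leaf, call *high* the one with more power on carrier $1$, and call the other *low*.

Next we assign each user a *reference* reading. A helper reads its hub at base. A non-root vertex $v$ reads its parent open at $i(v)$. The root reads all leaves high. Every hub also reads all its helpers at base.

For a large $\mu$, choose the noise so that, under the reference reading, $z_q$ equals $\mu-1$ on the two base carriers and $\mu$ elsewhere. The response to the reference reading is then the base allocation.

Now lower $z_q$ by $\delta\le1$ on a single carrier. If it is a base carrier, (1) moves power $\delta/2$ to it from the other base carrier. Otherwise (1) moves $\delta/3$ to it from each base carrier. This gives four responses, in which all readings not mentioned stay at their reference.

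1. A helper that reads its hub shifted sees $\delta=hb_d/2$ on carrier $0$, and becomes shifted.
2. A hub that reads helper $(v,l)$ shifted sees $\delta=h^2b_d/4$ on carrier $l$, and becomes open at $l$.
3. A vertex of depth $d\ge1$ that reads its parent at base sees $\delta=tgh^2b_{d-1}/6=b_d$ on $i(v)$, and becomes shifted.
4. The root, reading all leaves low, sees $\delta=1=b_0$ on carrier $1$, and becomes shifted.

Start with the root shifted, the leaves high and all other users at base. One update then puts the root at base, so both of its allocations are available as past values.

Now sweep down the tree. Once a hub has held its base and shifted allocations, let its helpers produce both of theirs. Then let the hub open each $l\in L(v)$ in turn, and let its children produce their base and shifted allocations. At the end of the sweep every leaf has been both high and low, so the root can produce its shifted and base allocations again.

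Repeat the sweep forever. Every user updates in each sweep, and reads only allocations from the current or the previous sweep. The schedule is therefore admissible and has bounded delays. The root takes two different allocations infinitely often, which proves (b). ∎

## References

[1] W. Yu, G. Ginis and J. M. Cioffi, "Distributed multiuser power control for digital subscriber lines," *IEEE J. Sel. Areas Commun.*, vol. 20, no. 5, 2002.

[2] Z.-Q. Luo and J.-S. Pang, "Analysis of iterative waterfilling algorithm for multiuser power control in digital subscriber lines," *EURASIP J. Appl. Signal Process.*, 2006.

[3] G. Scutari, D. P. Palomar and S. Barbarossa, "Optimal linear precoding strategies for wideband non-cooperative systems based on game theory, Part II: Algorithms," *IEEE Trans. Signal Process.*, vol. 56, no. 3, 2008.

[4] G. Scutari, D. P. Palomar and S. Barbarossa, "Asynchronous iterative waterfilling for Gaussian frequency-selective interference channels," arXiv:0801.2480, 2008.

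[5] K. W. Shum, K.-K. Leung and C. W. Sung, "Convergence of iterative waterfilling algorithm for Gaussian interference channels," *IEEE J. Sel. Areas Commun.*, vol. 25, no. 6, 2007.

[6] G. Scutari, F. Facchinei, J.-S. Pang and D. P. Palomar, "Real and complex monotone communication games," arXiv:1212.6235.

[7] T. Wang, "Convergence of iterative water-filling in multi-user non-cooperative power control: A comprehensive analysis for sequential, simultaneous, and asynchronous schemes," arXiv:2502.15783, 2025.

[8] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra Appl.*, vol. 2, 1969.

[9] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*, Prentice-Hall, 1989.

[10] A. D. Jaggard, M. Schapira and R. N. Wright, "Distributed computing with adaptive heuristics," arXiv:0910.1585, 2009.

[11] Z. Wang, X. Yi, M. M. Zavlanos and K. H. Johansson, "First- and zeroth-order learning in asynchronous games," arXiv:2508.09111, 2025.

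[12] G. F. Lawler, "A self-avoiding random walk," *Duke Math. J.*, vol. 47, 1980.

[13] P. Raghavan and C. D. Thompson, "Randomized rounding: A technique for provably good algorithms and algorithmic proofs," *Combinatorica*, vol. 7, 1987.

[14] T. J. Rivlin, *Chebyshev Polynomials*, 2nd ed., Wiley, 1990.

[15] S. M. Rump, "Theorems of Perron–Frobenius type for matrices without sign restrictions," *Linear Algebra Appl.*, vol. 266, 1997.
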